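# When Does Dissemination Make Distributed Synthesis Decidable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the communication architectures over which reconfigurable multi-agent systems can be synthesised from global specifications. Agents share no clock and interact by one-way messages, one at a time. The participants in a message know who was left out of it, and its receivers learn the causal history of its sender. An architecture lists the sets of agents that each sender may leave out, and we assume that every agent can send. We prove that synthesis from LTOL or ω-regular specifications over messages and local variables is decidable if and only if two conditions hold: any two of these sets are nested or disjoint, and the relation "may leave out" has no cycle. In particular, synthesis is undecidable on a ring of three agents in which every receiver learns the entire past.

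**Keywords:** Reconfigurable Interaction, Distributed Synthesis, Causal Memory

## 1 Introduction

Distributed synthesis asks for one program per agent such that the agents together satisfy a given specification. The problem is undecidable in general [18], because agents must coordinate while holding incomparable information. The classical decidable cases rule this out, for instance by ordering the agents in a hierarchy [11, 18] or by making all actions public [3].

Reconfigurable multi-agent systems (MAS) fit neither case. In the ReCiPe formalism of Abd Alrahman, Perelli and Piterman [1], the audience of each message is determined at run-time, so different agents miss different parts of a computation. The accompanying logic LTOL describes both the messages and the local variables. That paper settles the decidability of model checking. It closes with the informal conjecture that the ability to disseminate information may help distributed synthesis.

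We make the conjecture precise and determine when it holds. We give agents the strongest dissemination that one-way messages allow: a sender passes on everything it knows. We assume that the participants in a message know its audience and that every agent can send. An architecture then says which sets of agents each sender may *exclude*. We show that synthesis is decidable exactly when

1. any two excluded sets are nested or disjoint, and
2. there is no cycle of agents each of which may exclude the next.

The positive part covers any number of agents and all ω-regular specifications. It includes architectures in which knowledge remains incomparable forever, and architectures for which synthesis is undecidable without dissemination. The negative part holds already for safety properties in LTOL. A cycle of length two is the familiar obstacle of two agents that cannot hear each other. Longer cycles are a different obstacle: they cause undecidability even though each message misses only one agent of the cycle and gives perfect information to all its receivers.

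## 2 An informal overview

Consider a variant of the manufacturing scenario of [1]. A product line supervises two cells, each consisting of a foreman and a worker. Everybody may broadcast to everybody. In addition:

- the line may exclude one cell or one worker;
- a foreman may exclude its own worker;
- the members of the first cell may exclude the second cell.

Both conditions hold, so synthesis is decidable. Yet information is not hierarchical. Suppose that the line excludes the first cell once, and that the first worker then excludes the second cell forever. From then on each cell knows something that the other never learns.

Two small changes each make synthesis undecidable. If the second cell may also exclude the first, there is a cycle. If the line may address just the foremen, the set of the two workers becomes an excluded set, and it overlaps each cell without being nested with it.

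The algorithm uses the two conditions in different ways. By the first, the excluded sets form a tree of groups. A receiver learns exactly the joint knowledge of the smallest group that contains both itself and the sender. By the second, some agent is heard by everybody. Just after this agent speaks, each agent has the knowledge of one of the groups on a single branch of the tree. We show that at these moments the groups on the branch can be made to forget their past, one after another from the root down, if they are told the state of a suitable automaton instead. Once all of them have forgotten, the game splits into independent games in which the agent is silent.

The lower bound for cycles treats an agent's plan for its own successive messages as an infinite tape. When an agent speaks, its tape advances, the excluded agent keeps its tape, and everybody else may choose a new one. If the new tapes are copies of the speaker's tape, the cycle simulates a two-tape automaton. We enforce correct copying by running the same simulation on the copies. An induction on the number of correctly copied letters shows that this is not circular.

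## 3 Automata and games

We use the following standard results.

**Recognition** [17]. Every ω-regular language effectively has a deterministic parity automaton. For an ω-regular $W\subseteq\Delta^\omega$ one can also compute a finite semigroup $M$ and a surjective morphism $\eta:\Delta^+\to M$ with the following property. Whether a product $y_0y_1\cdots$ of nonempty words lies in $W$ depends only on the sequence of *values* $\eta(y_0),\eta(y_1),\dots$. We call this sequence *good* if the product lies in $W$. The good sequences form an ω-regular set. For $m\in M$ and $y\in\Delta^\omega$, we write $my\in W$ if $xy\in W$ for the words $x$ of value $m$.

**Positional strategies** [21]. Consider a parity game with finitely many priorities on an arbitrary graph without dead ends. Each player has one positional strategy that wins from every vertex from which that player can win.

**Church's problem** [9]. One can decide the winner of a finite perfect-information game with an ω-regular objective, and compute a finite-state winning strategy.

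**Undecidable problems.** It is undecidable whether a finite set of tiles, with horizontal and vertical compatibility relations, tiles $\mathbb N\times\mathbb N$ [5]. It is also undecidable whether two non-erasing morphisms $g,h:A^*\to A^*$ satisfy $g(x)=h(x)$ for some $x\in A^\omega$ [19].

## 4 Synthesis with dissemination

**Definition 1 (Architecture).** An *architecture* consists of a finite set $P$ of agents and a set of *headers* $(s,K)$. Here $s\in P$ is the *sender* and $K\subseteq P\setminus\{s\}$ is the *excluded set*. Every agent is the sender of at least one header.

The architecture is *laminar* if any two excluded sets are nested or disjoint. Its *exclusion graph* has an edge $s\to p$ whenever $p\in K$ for some header $(s,K)$. The architecture is *acyclic* if this graph is.

Let $\Sigma$ be a finite nonempty set of messages, where each $e\in\Sigma$ has a header $(s(e),K(e))$. Several messages may share a header. The message $e$ is received by all agents outside $K(e)\cup\{s(e)\}$.

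**Definition 2 (View).** For a nonempty $Z\subseteq P$ and $w\in\Sigma^*$, the *view* $V_Z(w)$ is the subsequence of $w$ defined by $V_Z(\varepsilon)=\varepsilon$ and

$$
V_Z(we)=\begin{cases}V_Z(w)&\text{if }Z\subseteq K(e),\\ V_{Z\cup\{s(e)\}}(w)\,e&\text{otherwise.}\end{cases}
$$

We write $V_p$ for $V_{\{p\}}$. Thus $V_Z(w)$ consists of the messages of which some member of $Z$ has heard, directly or through other messages.

**Definition 3 (Synthesis).** An instance consists of $\Sigma$, a finite set $\Gamma$ of outputs, and an ω-regular specification $W\subseteq\Gamma^P(\Sigma\,\Gamma^P)^\omega$. A *profile* $f$ gives each agent a function $f_p:\Sigma^*\to\Gamma$. The outputs after $w$ are

$$\mathrm{out}(w)=\big(f_p(V_p(w))\big)_{p\in P}.$$

The *play* of $f$ on $e_1e_2\cdots\in\Sigma^\omega$ is

$$\mathrm{out}(\varepsilon)\;e_1\;\mathrm{out}(e_1)\;e_2\;\mathrm{out}(e_1e_2)\cdots$$

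The profile *wins* if all its plays lie in $W$. The synthesis problem asks whether a winning profile exists.

An agent can therefore change its output only when it sends or receives.

A play is a computation in the sense of [1], with outputs as local states and messages as observations, distinguished by their data. Every LTOL formula defines an ω-regular set of plays [1]. Conversely, LTOL contains LTL, so it expresses every first-order definable property of plays [10].

The environment chooses the messages in Definition 3, but agents can still control communication. Given a ReCiPe system, take its local states as outputs. Take as a message an observation together with the set of agents that it leaves out. Whether the message is enabled, and whether this set agrees with the guards, is a Boolean condition on the current outputs. This includes the blocking of multicasts. Let $W$ say that the outputs obey the transition relations as long as the environment respects this condition, and that a given formula holds if it does so forever. A winning profile then resolves the agents' choices, including what to send and where to connect. What we add to ReCiPe is that histories are passed on and excluded sets are known.

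**Remark.** Views can be computed locally if no two agents may exclude each other. Let each sender number its messages and attach all the messages and attachments that it knows. Of any two messages with different senders, one comes from an agent that is never excluded by the other sender. Its attachment shows which of the two came first. If two agents may exclude each other, our lower bound uses only those two headers, and the two agents receive nothing. So our results also hold if histories are taken to be partial orders.

**Theorem 4.** *Fix an architecture.*

1. *If it is laminar and acyclic, synthesis is decidable for ω-regular specifications. If a winning profile exists, one can compute a winning profile in which each $f_p$ is given by a finite automaton reading the view. One algorithm works for all such architectures.*
2. *Otherwise synthesis is undecidable, already for safety properties written in LTOL.*

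We prove the two parts in Sections 5 and 6.

## 5 Laminar acyclic architectures

We solve a more general kind of game, in which groups of agents also have outputs.

**Definition 5 (Tree game).** The players of a *tree game* are the nodes of a finite tree with root $\top$. We write $x\le y$ if $y$ is $x$ or an ancestor of $x$, and $x\vee y$ for the least common ancestor.

Each letter $e$ has an *origin* $s(e)$, which is a node, and a downward closed set $F(e)$ of nodes that it *freezes*. The nodes are enumerated so that each node precedes its parent and all nodes of $F(e)$ strictly precede $s(e)$. Views are given by $V_x(\varepsilon)=\varepsilon$ and

$$
V_x(we)=\begin{cases}V_x(w)&\text{if }x\in F(e),\\ V_{x\vee s(e)}(w)\,e&\text{otherwise.}\end{cases}
$$

Outputs, specifications and profiles are as in Definition 3.

A profile is *finite-state* if a finite automaton reading $w$ computes $\mathrm{out}(w)$. A game $G$ *reduces* to $G'$ if $G'$ is computable from $G$, both games or neither have a winning profile, and a finite-state winning profile of $G'$ effectively yields one of $G$.

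**Lemma 6.** *Synthesis over a laminar acyclic architecture reduces to a tree game whose leaves are the agents and have the same views.*

*Proof.* The nodes are $P$, the singletons and the nonempty excluded sets, ordered by inclusion. By laminarity they form a tree. A message $e$ has origin $\{s(e)\}$ and freezes the nodes contained in $K(e)$.

By acyclicity we can order the agents so that every sender comes after all agents that it may exclude. Sort the nodes by their last agent, breaking ties by size. This is an enumeration as required.

For a nonempty $Z\subseteq P$, let $\bar Z$ be the least node containing it. Then $Z\subseteq K(e)$ if and only if $\bar Z\subseteq K(e)$, and $\overline{Z\cup\{s\}}=\bar Z\vee\{s\}$. By induction on words, $V_Z$ is the view of the node $\bar Z$. We keep the specification and let it ignore the outputs of internal nodes. ∎

Fix a tree game with at least two nodes, and let $t$ be its first node. It is a leaf, and letters with origin $t$ freeze nobody. We call these letters *cuts*. Splitting a word or a play just before each cut divides it into *rounds*.

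We now limit how much is remembered across a cut.

**Definition 7 (Cap).** A *cap* is a node $a\ge t$ or a new symbol $\bot$. We place $\bot$ below all nodes and set $V_\bot(w)=\varepsilon$. In a game with cap $a$, the rule for a cut $e$ is replaced by

$$V_x(we)=V_{\min(x\vee t,\;a)}(w)\,e .$$

A game with cap $\top$ is an ordinary tree game.

**Lemma 8.** *In a game with cap $a$ the following hold.*

- *(a) If $x\le y$, then $V_x(V_y(w))=V_x(w)$.*
- *(b) If $e$ is a cut and $v$ contains no cut, then $V_x(uev)=V_y(u)\,e\,V_x(v)$ for some $y\le a$ that depends only on $x$ and $v$. If $x=a$, then $y=a$.*

*Proof.* For (a) we use induction on the word, with last letter $e$. If $e$ freezes $y$, it also freezes $x$, and neither side changes. Otherwise $V_y(we)=V_{y'}(w)e$, where $y'$ is given by the rule for $e$. Let $x'$ be $x$ if $e$ freezes $x$, and let it be given by the rule for $e$ otherwise. In every case $x'\le y'$. The two sides are $V_{x'}(V_{y'}(w))$ and $V_{x'}(w)$, either both followed by $e$ or both not. They agree by induction.

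For (b), unfold the definition from right to left. Inside $v$ the index can only move up the tree. At $e$ it becomes at most $a$, and exactly $a$ if it was at least $a$. ∎

In particular, the outputs during a round that follows $u$ depend only on $V_a(u)$ and on the letters of that round.

The next lemma is the main step.

**Lemma 9 (Lowering the cap).** *Let $G$ have cap $a\ne\bot$ and at least one cut. Let $a'$ be the child of $a$ on the path to $t$, or $\bot$ if $a=t$. Then $G$ reduces to a game $G'$ on the same tree, with the same cuts and with cap $a'$.*

*Proof.* Let $\eta$ and $M$ recognise the specification $W$ of $G$.

*Promises.* Give node $a$ an additional output, a subset of $M$ called its *promise*. Values and membership in $W$ are always computed with promises erased.

Take a deterministic parity automaton $\mathcal B$, with priorities on states, that accepts $S_0S_1\cdots$ if and only if every sequence $m_0,m_1,\dots$ with $m_i\in S_i$ is good. We arrange that its state also records the product of the sets read so far. Along a play, $\mathcal B$ reads the promise held just before each cut. A play with promises is *certified* if it satisfies three conditions.

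- (C1) At every moment, the value of the current round so far belongs to the current promise.
- (C2) If there are infinitely many cuts, $\mathcal B$ accepts.
- (C3) If there is an infinite last round $y$, then $my\in W$ for every $m$ in the product recorded by $\mathcal B$. If $y$ is the only round, we require $y\in W$.

Every certified play lies in $W$.

Conversely, every winning profile $f$ of $G$ can be extended so that all its plays are certified. Let $\mathrm{val}(w)$ be the value of the current round of the play on $w$, and use the promise

$$S(w)=\{\mathrm{val}(w') : V_a(w')=V_a(w)\}.$$

It depends only on $V_a(w)$, and it satisfies (C1).

For the other conditions, let $u_0,u_1,\dots$ be the prefixes of an infinite word that end just before its cuts, and choose any $m_i\in S(u_i)$. We build words $u'_i$, each extending the previous one by a round, with

$$V_a(u'_i)=V_a(u_i)\quad\text{and}\quad\mathrm{val}(u'_i)=m_i .$$

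Let $u'_0$ be a witness for $m_0\in S(u_0)$. It contains no cut, because $V_a$ retains all cuts. A witness for $m_{i+1}\in S(u_{i+1})$ has the form $uev$ with last cut $e$. By Lemma 8(b), $V_a(u)=V_a(u_i)=V_a(u'_i)$. Hence the round $ev$ produces the same outputs after $u'_i$ as after $u$, and we can take $u'_{i+1}=u'_iev$.

If there are infinitely many cuts, the limit of the $u'_i$ has a play in $W$. So $(m_i)_i$ is good, which proves (C2). If there is an infinite last round, append its letters to the last $u'_i$. Its outputs are unchanged and the resulting play lies in $W$, which proves (C3).

*The new game.* The game $G'$ has cap $a'$, and node $a$ outputs promises. We add each state $q$ of $\mathcal B$ as a new letter, with origin $\top$, that freezes exactly the nodes $x\le a'$. The enumeration remains valid because $\top$ is last. Write $V'$ for the views of $G'$. For a cut $e$, the definitions give

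$$
\begin{array}{lll}
x\le a': & V_x(we)=V_{x\vee t}(w)\,e, & V'_x(weq)=V'_{x\vee t}(w)\,e,\\[3pt]
x\not\le a': & V_x(we)=V_a(w)\,e, & V'_x(weq)=V'_{a'}(w)\,e\,q.
\end{array}
\tag{1}
$$

So the knowledge of $a$ is replaced by that of $a'$ together with one state.

A play of $G'$ is *proper* if each cut is immediately followed by the state that $\mathcal B$ reaches at that cut, and the new letters occur nowhere else. Its *contraction* deletes each new letter and the tuple of outputs just before it. The specification of $G'$ accepts all improper plays, and those proper plays whose contraction is certified. It is effectively ω-regular.

*From $G'$ to $G$.* Let $f'$ win $G'$. Each word $w$ of $G$ has a unique expansion $\hat w$, obtained by inserting after each cut the state that keeps the play of $f'$ proper.

We claim that $V_x(w)$ determines $V'_x(\hat w)$, and use induction on $|V_x(w)|$. Trailing letters that freeze $x$ affect neither view, and the empty word is trivial. So let $w=ue$, where $e$ does not freeze $x$. Then $V_x(w)=V_y(u)e$ determines $e$, $y$ and $V_y(u)$.

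- If $e$ is not a cut, or if $x\le a'$, then $V'_x(\hat w)=V'_y(\hat u)e$, and induction applies.
- Otherwise $y=a$ and $V'_x(\hat w)=V'_{a'}(\hat u)\,e\,q$. By Lemma 8, $V_a(u)$ determines $V_{a'}(u)$ and the view of $a$ just before each cut of $w$. All these views are shorter than $V_x(w)$. By induction they determine $V'_{a'}(\hat u)$ and the promises read by $\mathcal B$, and hence $q$.

We may therefore define $f_x(V_x(w))$ to be $f'_x(V'_x(\hat w))$ without the promise. The plays of $f$ are contractions of proper plays of $f'$, so $f$ wins. If $f'$ is finite-state, running its automaton together with $\mathcal B$ shows that $f$ is finite-state.

*From $G$ to $G'$.* Let $f$ be a profile of $G$ with promises, all of whose plays are certified. Let $q(u)$ be the state that $\mathcal B$ reaches if a cut is played right after $u$. Call $u$ and $u'$ *equivalent* if

$$V_{a'}(u)=V_{a'}(u')\quad\text{and}\quad q(u)=q(u').$$

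Consider an auxiliary parity game. At an equivalence class, Eve chooses a member $u$. Adam then chooses a cut $e$ and a cut-free word $v$, and moves to the class of $uev$. Both $u$ and its class have the priority of $q(u)$.

Eve wins from every class. She starts with any member, and afterwards always chooses the word that Adam has just built. By (C2), the resulting states form a tail of an accepting run. Hence she has one positional strategy that wins everywhere. Write $\mathrm{rep}(u)$ for its choice in the class of $u$.

We define *faithful* words $w$ of $G'$, together with words $\pi(w)$ of $G$. The empty word is faithful and $\pi(\varepsilon)=\varepsilon$. If $w$ is faithful and $e$ is a letter of $G$, then:

- if $e$ is not a cut, $we$ is faithful and $\pi(we)=\pi(w)e$;
- if $e$ is a cut and $q=q(\pi(w))$, then $weq$ is faithful and $\pi(weq)=\mathrm{rep}(\pi(w))\,e$.

The players will act as if the history were $\pi(w)$. We claim that, for faithful $w$, the view $V'_x(w)$ determines $V_x(\pi(w))$. Again we use induction on the length of the view. Letters of $G$ other than cuts act in the same way on both sides. It remains to consider a faithful word $weq$, for which we use (1).

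- If $x\le a'$, put $y=x\vee t\le a'$. Equivalent words have the same $V_y$ by Lemma 8(a). So $V_x(\pi(weq))=V_y(\pi(w))e$, which is determined by $V'_y(w)e$ by induction.
- Otherwise the view is $V'_{a'}(w)\,e\,q$. It contains $q(\pi(w))$, and by induction it determines $V_{a'}(\pi(w))$. So it determines the class of $\pi(w)$, and hence the whole word $\pi(weq)$.

Set $f'_x(V'_x(w))=f_x(V_x(\pi(w)))$ for faithful $w$, and define $f'$ arbitrarily elsewhere.

Since $q(\mathrm{rep}(u))=q(u)$, induction on rounds shows that a cut after a faithful word $w$ takes $\mathcal B$ to $q(\pi(w))$ in the play of $f'$. Thus every proper play of $f'$ follows faithful words. Each round of its contraction is a round of a play of $f$, entered in the same state of $\mathcal B$. This gives (C1) and (C3). Finally, the classes of the words $\pi(w)$ at the ends of rounds form a play of the auxiliary game in which Eve follows $\mathrm{rep}$. This gives (C2), so $f'$ wins. ∎

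**Lemma 10 (Removing the cuts).** *Let $G$ have cap $\bot$, at least one cut and at least one other letter. Then $G$ can be solved by solving finitely many tree games on the same tree in which no letter has origin $t$. Finite-state solutions of these games yield a finite-state solution of $G$.*

*Proof.* By Lemma 8(b), $V_x(uev)=e\,V_x(v)$ when $e$ is the last cut. So a profile amounts to independent profiles over the alphabet without cuts: one profile $f^0$ for the first round, and one profile $f^e$ for the rounds opened by each cut $e$.

This family wins $G$ if and only if there are $S_0,S\subseteq M$ such that:

- every sequence in $S_0S^\omega$ is good;
- every play of $f^0$ lies in $W$, and its prefixes that end with outputs have values in $S_0$;
- for each cut $e$ and each play $y$ of $f^e$, the prefixes of $ey$ that end with outputs have values in $S$, and $m\,ey\in W$ for every product $m\in S_0S^*$.

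These conditions are clearly sufficient. They are necessary because we can take for $S_0$ and $S$ the values of the first and later rounds that actually occur, and rounds can be combined freely.

There are finitely many choices of $S_0$ and $S$. For each choice the first condition is decidable, and the others are separate ω-regular specifications for $f^0$ and the $f^e$. Finite-state solutions are combined by starting the automaton for $f^e$ at each occurrence of $e$. ∎

**Lemma 11 (Removing the leaf).** *A tree game in which no letter has origin $t$ reduces to a tree game without the node $t$.*

*Proof.* Let $y$ be the parent of $t$. If $e$ does not freeze $t$, it does not freeze $y$. Moreover $t\vee s(e)=y\vee s(e)$, since $t$ is a leaf different from $s(e)$. So $V_t(we)=V_y(we)$ for such $e$.

It follows that $V_t(w)=V_y(u)$, where $u$ is the longest prefix of $w$ that is empty or ends with a letter not freezing $t$. Give $y$ a second output. Let the specification remember its value at $u$ and use it as the output of $t$. The function $f_t$ then corresponds exactly to the second component of $f_y$. ∎

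*Proof of Theorem 4(1).* By Lemma 6 it suffices to solve tree games. We use induction on the number of nodes. With one node, nothing is frozen and the view is the whole word, so the game is an instance of Church's problem.

Otherwise consider the first node $t$. If there are cuts, apply Lemma 9 repeatedly to lower the cap from $\top$ to $\bot$. This introduces letters that are not cuts, so Lemma 10 applies. We are left with finitely many games in which no letter has origin $t$. Lemma 11 removes $t$ from each of them, and induction applies.

When the answer is positive, these steps also produce a finite automaton that computes $\mathrm{out}$. Agent $p$ runs it on $V_p(w)$ and takes the $p$-component of the result. By Lemma 8(a) this is $f_p(V_p(V_p(w)))=f_p(V_p(w))$. ∎

## 6 Cycles and crossings

**Proposition 12.** *If the exclusion graph has a cycle, synthesis is undecidable for safety properties in LTOL.*

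*Proof.* Take a shortest cycle $p_0\to p_1\to\dots\to p_{n-1}\to p_0$. Here $n\ge2$, and indices are taken modulo $n$. For each $i$ we use a single message $e_i$, sent by $p_i$ and excluding $p_{i+1}$. By minimality, $e_i$ excludes no other agent of the cycle. Hence any two agents of the cycle jointly see every message, and

$$V_{p_j}(we_i)=we_i\qquad\text{for }j\notin\{i,i+1\}.\tag{2}$$

Let $g,h:A^*\to A^*$ be non-erasing morphisms. The outputs are letters of $A$.

*The specification.* A *test* is a triple $(w,i,\mu)$ with $\mu\in\{g,h,\mathrm{id}\}$. Let $\alpha$ be the output of $p_i$ after $w$, and let $m=|\mu(\alpha)|$. If the environment continues $w$ with $e_i\,e_{i+1}^m$, then:

- the outputs of $p_{i+1}$ just before these $m$ occurrences of $e_{i+1}$ must spell $\mu(\alpha)$;
- the test $(w\,e_i\,e_{i+1}^m,\ i+2,\ \mu)$ is started.

On other continuations the test demands nothing. The specification starts the tests $(\varepsilon,0,g)$ and $(\varepsilon,0,h)$. It also starts $(we_i,j,\mathrm{id})$ for every prefix $we_i$ and every $j\notin\{i,i+1\}$. It requires that no test fail.

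A running test needs only finite memory, so a deterministic safety automaton checks all tests together. For $n=2$ there are no identity tests and each running test restarts at the occurrences of $e_0$, so the property is first-order definable. For $n\ge3$, we also require that after each $e_i$ agent $p_{i+2}$ display the state of the safety automaton in an extra output. By (2) it can always compute this state. An LTOL formula then checks the displayed run one transition at a time.

*A solution gives a winning profile.* Suppose that $g(x)=h(x)$ for some $x\in A^\omega$. Assign to each $p_j$ a sequence $Y_j(w)\in A^\omega$. Initially $Y_1=g(x)$, and $Y_j=x$ for $j\neq1$. The message $e_i$ removes the first letter of $Y_i$, leaves $Y_{i+1}$ unchanged, and sets every other $Y_j$ to the new $Y_i$. Each agent outputs the first letter of its sequence.

This is a profile. By (2), an agent can compute its sequence whenever it receives a message. At other times only its own messages change the sequence.

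Every test $(w,i,\mu)$ that is started satisfies $Y_{i+1}(w)=\mu(Y_i(w))$. This is immediate for the two initial tests and for newly started identity tests. Suppose that it holds for $(w,i,\mu)$, and write $Y_i(w)=\alpha Y$. The test then succeeds. After $e_i\,e_{i+1}^m$, agent $p_{i+2}$ holds $Y$ and every other agent of the cycle holds $\mu(Y)$. So the equation holds for the next test, and the profile wins.

*A winning profile gives a solution.* For a winning profile $f$, define the *tape* of $p_i$ after $w$ by

$$X_i(w)=\big(f_{p_i}(V_{p_i}(w\,e_i^k))\big)_{k\ge0}.$$

By Definition 2, $X_i(we_i)$ is $X_i(w)$ without its first letter, and $X_{i+1}(we_i)=X_{i+1}(w)$.

Write $X=_\ell X'$ if two sequences agree on their first $\ell$ letters. We prove two statements together, by induction on $\ell$.

- $(\mathrm T_\ell)$ Every test $(w,i,\mu)$ that is started satisfies $X_{i+1}(w)=_\ell\mu(X_i(w))$.
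- $(\mathrm K_\ell)$ For all $w$, $i$ and $j\neq i+1$, we have $X_j(we_i)=_\ell X_i(we_i)$.

The statement $(\mathrm T_0)$ is trivial. Also $(\mathrm T_\ell)$ implies $(\mathrm K_\ell)$, because the identity tests started after $we_i$ compare all consecutive tapes along the path $i+2,i+3,\dots,i$.

Assume both statements for $\ell$, and consider a started test $(w,i,\mu)$. Write $X_i(w)=\alpha X$. Since the test does not fail, $X_{i+1}(w)=\mu(\alpha)X'$ for some $X'$. Put $w'=w\,e_i\,e_{i+1}^m$, and note that $m\ge1$. Applying $(\mathrm K_\ell)$ twice gives

$$X_{i+2}(w')=X_{i+2}(we_i)=_\ell X,\qquad X_{i+3}(w')=_\ell X_{i+1}(w')=X'.$$

Now apply $(\mathrm T_\ell)$ to the test $(w',i+2,\mu)$. Since $\mu$ is non-erasing, we obtain $X'=_\ell\mu(X)$. Prefixing the nonempty word $\mu(\alpha)$ proves $(\mathrm T_{\ell+1})$.

The two initial tests now give $g(X_0(\varepsilon))=X_1(\varepsilon)=h(X_0(\varepsilon))$. ∎

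For three agents, the architecture in this proof is a one-way ring in which each message has exactly one receiver. By (2), that receiver learns the entire past.

**Proposition 13.** *If an architecture is acyclic but not laminar, synthesis is undecidable for safety properties in LTOL.*

*Proof.* Choose messages $b,b'$ whose excluded sets $K,K'$ are neither nested nor disjoint. Choose agents

$$c\in K\cap K',\qquad d\in K\setminus K',\qquad d'\in K'\setminus K.$$

Let $\tau$ be a message sent by $c$. By acyclicity, one of $c,d$ never excludes the other. Let $\rho$ be a message sent by that agent, and let $r$ be the other agent. Then $V_r(w\rho)=V_{\{c,d\}}(w)\rho$. Choose $\rho'$ and $r'$ in the same way for $c,d'$. We take the five messages to be distinct, even if some of their headers coincide. Acyclicity also gives an agent $o$ that is never excluded, so $V_o(w)=w$.

Let $u_j$ be the prefix of length $j$ of $(bb')^\omega$. Since $c$ sends $\tau$,

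$$V_r(u_j\tau^k\rho)=V_{\{c,d\}}(u_j)\,\tau^k\rho .$$

The view of $\{c,d\}$ ignores a final $b$ and retains every $b'$. The symmetric statement holds for $\{c,d'\}$. Therefore:

- (R) after $u_j\tau^k\rho$, the view of $r$ is the same for $j=2i$ and $j=2i+1$, and it determines $(i,k)$;
- (R′) after $u_j\tau^k\rho'$, the view of $r'$ is the same for $j=2i-1$ and $j=2i$, and it determines $(i,k)$. For $i=0$ only $j=0$ occurs.

Given a set of tiles, we require the following for all $j,k\ge0$.

1. After $u_j\tau^k$, agent $o$ outputs a horizontally compatible pair of tiles $(L_{j,k},R_{j,k})$.
2. The tiles $L_{j,k}$ and $L_{j,k+1}$ are vertically compatible.
3. After $u_j\tau^k\rho$, agent $r$ outputs $R_{j,k}$ if $j$ is even, and $L_{j,k}$ if $j$ is odd.
4. After $u_j\tau^k\rho'$, agent $r'$ outputs $L_{j,k}$ if $j$ is even, and $R_{j,k}$ if $j$ is odd.

Each requirement compares outputs at most one step apart, and the parity of $j$ is shown by the end of $u_j$. So this is a first-order definable safety property.

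In a winning profile, (R) and (R′) force $R_{j,k}=L_{j+1,k}$ for even and odd $j$ respectively. Hence $L$ is a tiling.

Conversely, let $\theta$ be a tiling. Let $o$ output $(\theta(j,k),\theta(j+1,k))$. Let $r$ output $\theta(2i+1,k)$ after $\rho$, and let $r'$ output $\theta(2i,k)$ after $\rho'$. By (R) and (R′) this defines a profile, and it wins. ∎

Propositions 12 and 13 prove Theorem 4(2). The second reduction also shows that dissemination is essential for the positive result.

**Corollary 14.** *There is an architecture with three agents for which synthesis is decidable, but becomes undecidable if each agent sees only the messages from which it is not excluded.*

*Proof.* Take agents $o,d,d'$. Everybody may broadcast to everybody, and $o$ may also exclude either $d$ or $d'$. This architecture is laminar and acyclic.

Without dissemination, let $b$ exclude $d$, let $b'$ exclude $d'$, and let $\tau,\rho,\rho'$ exclude nobody. Put $r=d$ and $r'=d'$. Then $o$ sees everything and (R) and (R′) hold, so the preceding reduction applies. ∎

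## 7 Concluding Remarks

We showed that, when audiences are known and every agent can send, dissemination makes synthesis decidable exactly over the laminar acyclic architectures. This confirms the conjecture of [1] in a precise form and marks its limit.

The criterion also shows where hierarchies come from. Add a clock, that is, an agent heard by everybody and excluded from all other messages. All nonempty excluded sets then intersect, so they are laminar only if they form a chain. A chain is automatically acyclic, since the excluded sets would have to shrink strictly along a cycle. With a clock, only hierarchies remain decidable. Without one, the excluded sets may branch, and cycles become a separate obstacle.

**Related works.** Pnueli and Rosner [18] proved undecidability for synchronous architectures and decidability for pipelines. Finkbeiner and Schewe [11] classified the synchronous architectures by means of information forks. Links in those models carry bounded information. Further decidable cases have public actions [3], or hierarchies that change or are restored infinitely often [7]. In the example of Section 2, the hierarchy need never be restored.

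The closest works combine complete histories with directed communication. Bérard et al. [4] classify the decidable sets of dynamic links between two synchronous processes. Bollig et al. [8] treat two processes under ω-regular message adversaries and relate decidability to repeated consensus. Berwanger, Doyen and Soullard [6] treat one active player assisted by passive observers. Theorem 4 allows any number of active agents and has no global rounds.

Causal memory has also been studied for two-way synchronisation. Synthesis is decidable there for series-parallel systems [12], trees [13, 16] and tree-like architectures [15], and undecidable in general [14]. Those works use objectives that do not depend on the order of independent actions. Our messages are one-way and our specifications may depend on that order, so the settings are incomparable. Teamwork synthesis [2] obtains decidability differently, by leaving the interaction structure to the synthesis procedure.

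Our algorithm borrows several ideas. Treating the best-informed player first goes back to the solution of pipelines [18]. Promises that summarise parts of a play are familiar from pushdown games [20], and leaves are eliminated with the help of summaries in [13, 16]. Here these ideas are combined through the cap, which lets players forget their past even though complete histories continue to be transferred.

**Future works.** We have not determined the exact complexity of the decidable cases. Our procedure pays several exponentials each time it lowers a cap. The synthesised automata read complete views, and we do not know when bounded messages suffice. It also remains to classify architectures with agents that never send, with audiences hidden from the participants, or with specifications restricted to local properties.
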